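# Crowds vs. Cliques: The Speed and the Limits of Reinforcement Learning in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what difference the shape of a communication network makes to Roth–Erev reinforcement learners who face the same multi-armed bandit and see their neighbors' payoffs. In a finite network, we determine up to constant factors the probability that a learner errs at stage $n$. For identical learners, the network affects this rate only through its Caro–Wei number, the sum of the reciprocals of the neighborhood sizes. Adding a link therefore never improves the rate and can worsen it for everyone, and a complete network of any size has the same rate as one person. In an infinite network, learners whose initial weights are bounded above and away from zero always learn. For arbitrary initial weights, the worst possible limiting probability of optimal play equals the recurrence probability of a branching random walk. In particular, a vertex-transitive network guarantees learning in every problem if and only if it is amenable.

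**Keywords:** Bandit Problems · Networks · Reinforcement Learning · Interacting Urns · Branching Random Walks

## 1 Introduction

A doctor choosing among treatments of unknown effectiveness learns only about the treatments that are tried. One of the simplest models of her behavior is the rule of Roth and Erev (1995), under which each action is chosen in proportion to the payoff it has accumulated.

For a single learner this rule is well understood. It converges to optimal play (Beggs, 2005). With two actions whose means are $\mu>\nu$, the propensity to choose the worse one almost surely decays like $n^{-(1-\nu/\mu)}$ (May and Flournoy, 2009). With deterministic payoffs, the random constant in this rate has an explicit, heavy-tailed law (Janson, 2006, 2010).

Mayo-Wilson, Zollman, and Danks (2010), henceforth MZD, place such learners in a countable network, where each adds her neighbors' payoffs to her own. Their Theorem 6 states that, when payoffs are bounded and bounded away from zero, every finite group of reinforcement learners converges to optimal play. The statement is indifferent to who talks to whom. This is surprising, since the pattern of communication matters greatly for myopic Bayesians (Bala and Goyal, 1998; Zollman, 2007).

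So what difference, if any, does the network make to a group of reinforcement learners? We give an exact answer in two parts. In a finite network it changes the *speed* at which the probability of error vanishes, and it does so through one elementary statistic. In an infinite network it can change the *limit*. Every member of the group may abandon the best action, although each would have found it alone.

Earlier work on these two themes concerns other models. Interacting urns on finite networks are known to synchronize when the colors are reinforced equally (Dai Pra, Louis, and Minelli, 2014; Aletti, Crimaldi, and Ghiglietti, 2017), but then there is no better action to find. Learning rates in groups and in isolation have been compared for Bayesian agents who receive signals regardless of what they do (Harel et al., 2021; Huang, Strack, and Tamuz, 2024; Liu, 2026; Rospuskova, 2026). Slow growth and amenability are known to matter in coordination games (Morris, 2000; Hutchcroft, Rospuskova, and Tamuz, 2026). We know of no earlier determination of the error rate for networked Roth–Erev learners, or of their limits in infinite networks.

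Section 2 describes the model, section 3 states the results, and section 4 discusses them. Sections 5 to 8 contain the proofs, which do not rely on MZD's Theorem 6.

## 2 The model of learning

A *network* $G$ is a connected, undirected, countable graph whose vertices are learners. The *neighborhood* $N(g)$ consists of $g$ and the learners adjacent to her. We assume that $d_g=|N(g)|$ is finite.

At each stage, every learner chooses from a finite set $A$ of actions and receives an outcome. Given the actions, outcomes are independent, with a law that depends only on the action and on the state of the world. We fix the state throughout. Outcomes lie in $\{0\}\cup[u_0,u_1]$ for some $0<u_0\le u_1$. This covers every finite set of non-negative outcomes, as well as the problems in MZD's Theorem 6.

Let $\mu_a$ be the mean outcome of $a$, and let $\theta_a$ be the probability that the outcome is positive. Let $\mu$ be the largest mean and $\nu$ the largest mean below $\mu$. We assume that $\nu$ exists and is positive, and put
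$$\lambda=\frac{\mu}{\nu},\qquad \beta=1-\frac{\nu}{\mu}.$$
The actions with mean $\mu$ are *optimal* and form the set $A_1$. Those with mean $\nu$ form $A_2$, and the rest form $A_3$.

### 2.1 Reinforcement Learning

A reinforcement learning (RL) method for $g$ is given by positive *initial weights* $w_{g,a}$. At each stage, $g$ chooses an action with probability proportional to its current weight, independently of the others given the past. She then adds each outcome obtained in $N(g)$ to the weight of the action that produced it.

Let $p_g(n)$ be the conditional probability, given the first $n$ stages, that $g$ next plays an optimal action. Put $q_g(n)=1-p_g(n)$. Her *error probability* is $e_g(n)=\mathbb E\,q_g(n)$.

In MZD's terminology, a set of methods is *group isolation consistent* (GIC) if, in every state, $e_g(n)\to0$ for all learners in all connected networks that employ exactly those methods.

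**Example 1:** A new drug cures with probability $.7$ and an old one with probability $.5$. A cure pays $1$ and a failure pays $0$. Every doctor starts with weight $.1$ on the new drug and weight $1$ on the old. Here $\beta=2/7$.

## 3 Finite versus Infinite Networks

We begin with finite networks. Write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for all large $n$.

**Definition 1.** The *discovery exponent* of a finite network of RL learners, and the *Caro–Wei number* of its graph, are
$$\kappa=\frac1\nu\sum_{g\in G}\frac1{d_g}\sum_{a\in A_1}\theta_a w_{g,a},\qquad \mathrm{CW}(G)=\sum_{g\in G}\frac1{d_g}.$$

The second quantity is familiar as a lower bound on the independence number of a graph (Caro, 1979; Wei, 1981). On $N$ learners it equals $1$ for the complete network, $N/3$ for the cycle, and $(N-1)/2+1/N$ for the star.

**Theorem 1.** In a finite network of RL learners, the following hold for every learner $g$.

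(a) Almost surely $q_g(n)\asymp n^{-\beta}$, with random constants.

(b) The error probability satisfies
$$e_g(n)\asymp\begin{cases}n^{-\beta\kappa}&\text{if }\kappa<1,\\ n^{-\beta}\log n&\text{if }\kappa=1,\\ n^{-\beta}&\text{if }\kappa>1.\end{cases}$$

Informally, until someone succeeds with an optimal action, the inferior payoffs that $g$ observes bury her initial weights at rate $\nu d_g$. So the whole network has had no such success by stage $m$ with probability about $m^{-\kappa}$. A first success at stage $m$ leaves an error of about $\min(1,mn^{-\beta})$ at stage $n$. Averaging over $m$ gives the three cases. For one learner with two deterministic actions, $\kappa$ is the moment threshold of Janson's limit law.

The expected number of suboptimal plays in the first $n$ stages is consequently $\asymp n\,e_g(n)$. The next corollary thus applies to expected regret as well.

**Corollary 1.** Let $G$ be finite.

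1. Adding an edge never improves the order of any learner's error probability. If $\kappa\le1$, it strictly worsens the order for every learner.
2. Suppose everyone uses the same method, whose discovery exponent in isolation is $\kappa_0$. Then $\kappa=\kappa_0\,\mathrm{CW}(G)$. A complete network has the same order of error as an isolated learner. If $\kappa_0\le1$, every other network has a strictly smaller order.

In Example 1, $\kappa_0=.14$. One doctor errs with probability $\asymp n^{-1/25}$, and so does each of a million doctors who share all their results. Twenty-four doctors in a cycle each err with probability $\asymp n^{-2/7}$.

Next we consider infinite networks. If the learners' initial biases are bounded, no network can prevent learning.

**Theorem 2.** Fix $0<w_-\le w_+$, and suppose all initial weights lie in $[w_-,w_+]$.

(a) We have $e_g(n)\to0$, uniformly over all networks, all such weights, and all learners.

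(b) If $G$ is infinite and has bounded degree, then $e_g(n)\asymp n^{-\beta}$, uniformly in $g$.

Hence, if our assumptions hold in every state, every finite set of RL methods is GIC, even when infinite networks of unbounded degree are admitted. To describe what happens without a bound on the weights, we need one more object.

**Definition 2.** In the *branching random walk* on $G$, a particle at $g$ is replaced by $j\ge1$ children with probability $(1-\beta)\beta^{j-1}$, so the mean number of children is $\lambda$. The children are placed independently and uniformly in $N(g)$ and reproduce in the same way. Let $\ell(g)$ be the probability that the process started from one particle at $g$ visits $g$ infinitely often.

**Theorem 3.** Let $G$ be any network.

(a) For all initial weights, almost surely $\liminf_n p_g(n)\ge\ell(g)$ for every $g$.

(b) For some initial weights, almost surely $\lim_n p_g(n)=\ell(g)$ for every $g$.

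Why should a branching process appear? If a fraction $s$ of the plays that a learner has seen were optimal and the rest were second best, she plays optimally with probability close to
$$f(s)=\frac{\mu s}{\mu s+\nu(1-s)}=\frac{\lambda s}{1+(\lambda-1)s}.$$
This is also the chance of playing optimally if she recalls a geometric number of those plays, with mean $\lambda$, and copies the best. Tracing these recollections backward gives the branching random walk. Lines of descent that run off to infinity end in someone's initial bias, so in the worst case only the lines that stay nearby count.

This picture is only a guide to the proof. It is modeled on McKean's (1975) treatment of the Fisher–KPP equation and on the ancestral selection graph of Krone and Neuhauser (1997).

Let $P$ be the transition matrix of the walk that moves from $g$ to a uniform member of $N(g)$. Its *spectral radius* is $\rho=\limsup_n P^n(g,g)^{1/n}$. We use three known facts.

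- If $\lambda\rho\le1$, then $\ell\equiv0$. Otherwise $\ell>0$ everywhere (Benjamini and Peres, 1994; Gantert and Müller, 2006; see Müller, 2008, Theorem 2.12).
- A network of bounded degree has $\rho=1$ if and only if it is *amenable*, that is, it has finite sets with arbitrarily small ratio of boundary to size (Woess, 2000, Theorem 10.3).
- The $k$-regular tree has $\rho=(1+2\sqrt{k-1})/(k+1)$ (Woess, 2000, Lemma 1.24, adjusted for the chance of staying put).

Call a network *safe* for a problem if $e_g(n)\to0$ for all learners and all initial weights. By Theorem 3, this holds exactly when $\ell\equiv1$.

**Corollary 2.**

1. There are initial weights under which every $p_g(n)$ tends to $0$ almost surely if and only if $\nu/\mu\ge\rho$.
2. A vertex-transitive network is safe if and only if $\nu/\mu<\rho$. It is safe for every problem if and only if it is amenable.
3. A network whose balls grow subexponentially is safe for every problem.
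4. For every problem, there are a network of bounded degree and initial weights under which every $p_g(n)$ tends almost surely to a constant strictly between $0$ and $1$.

Thus doctors comparing the drugs of Example 1 are safe on any lattice $\mathbb Z^d$, however extreme their initial biases. On the $10$-regular tree we have $\rho=7/11<5/7$, and suitable biases lead all of them to the old drug. Since $\rho\to0$ as the degree of the tree grows, in every problem some countable set of RL methods fails to be GIC. A similar spectral threshold is known for the Fisher–KPP equation in hyperbolic space (Matano, Punzo, and Tesei, 2015).

## 4 Discussion

MZD make reinforcement learners fail by surrounding them with agents who never learn. Theorem 3 shows that in an infinite network such agents are unnecessary. Every finite group of the methods involved would find the best action if left to itself, and yet the whole community can lose it.

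Theorem 1 gives an exact form, for reinforcement learners, of the advantage of sparse communication that Zollman (2007) observed in simulations of Bayesians. Rosenstock, Bruner, and O'Connor (2017) found that advantage to depend on the parameters. Here its range is explicit: for identical learners, the network affects the order of the error precisely when $\kappa_0\le1$, that is, when the best action starts with little weight.

The theorem also supplies a remedy. A learner who averages the outcomes in her neighborhood, instead of summing them, has in effect multiplied her initial weights by $d_g$. If identical learners all do so, then $\kappa=|G|\kappa_0$ whatever the shape of the network.

Our results have limits. The constants in Theorem 1 depend on the network, so its comparisons concern the long run. The weights in Theorem 3(b) may grow very quickly with distance, and we have not found the slowest growth that defeats learning. We also leave open the speed of learning in infinite networks of unbounded degree.

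## 5 Formal Definitions

### 5.1 Notational Conventions

Rescaling all weights and outcomes by one factor changes neither the choices nor $\kappa$, so we take $u_1=1$. Let $\mathcal F_n$ be generated by the first $n$ stages. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on a time variable. In a finite network, an overline or underline denotes a maximum or minimum over learners.

### 5.2 Weights and Their Drifts

For $B\subseteq A$, let $x_g^B(n)$ be $g$'s total weight on $B$ after $n$ stages, *divided by $d_g$*. Put $t_g=x_g^A$ and $p_g^B=x_g^B/t_g$. The increments of $x_g^B$ lie in $[0,1]$, and its *drift* is
$$\mathbb E\big[x_g^B(n+1)-x_g^B(n)\mid\mathcal F_n\big]=\sum_{a\in B}\mu_a\,(Pp^{\{a\}}(n))_g.\tag{1}$$
Let $M_g^B$ be its martingale part, starting at $0$. Whatever the network and weights, Azuma's inequality gives
$$\Pr\big(|M_g^B(n)|>n^{2/3}\big)\le2\exp(-n^{1/3}/2).\tag{2}$$
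Put $S_g^B(n)=\sum_{k<n}(Pp^B(k))_g$ and $s_g^B(n)=S_g^B(n)/n$, so that
$$s^B(n+1)=\frac{n\,s^B(n)+Pp^B(n)}{n+1}.\tag{3}$$

We omit the superscript when $B=A_1$. When $B=A\setminus A_1$, we write $y_g$ and $M'_g$ for $x_g^B$ and $M_g^B$. By (1),
$$x_g(n)=x_g(0)+\mu S_g(n)+M_g(n),\qquad y_g(n)\le y_g(0)+\nu\,(n-S_g(n))+M_g'(n).\tag{4}$$
When the initial weights are bounded, $W\ge1$ is an upper bound for all $t_g(0)$, so $t_g(n)\le W+n$.

The function $f$ is increasing and $\lambda$-Lipschitz on $[0,\infty)$. Finally, for non-negative numbers with positive denominators,
$$x\ge X-\varepsilon\ \text{ and }\ y\le Y+\varepsilon\quad\Longrightarrow\quad\frac{x}{x+y}\ge\frac{X-\varepsilon}{X+Y}.\tag{5}$$
This is trivial if $X\le\varepsilon$, and follows from monotonicity in $x$ and $y$ otherwise.

## 6 Basic Lemmas

The first lemma is a routine use of exponential supermartingales.

**Lemma 1.** Let $Z$ be an adapted process with $Z(0)=0$, increments in $[0,1]$, and compensator $\hat Z$. There is a random variable $\xi\ge1$, with $\Pr(\xi>z)\le4e^{-z}$ for $z\ge1$, such that for all $n$,
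$$|Z(n)-\hat Z(n)|\le3\xi^{1/3}D^{2/3}\quad\text{whenever }D\ge\max(\hat Z(n),\xi).$$

**Proof:** For $|h|\le1$ and $v\in[0,1]$, we have $e^{hv}\le1+(h+h^2)v$. So $\exp(h(Z-\hat Z)-h^2\hat Z)$ is a supermartingale. Taking $h=\pm2^{-j}$, the maximal inequality shows that
$$|Z(n)-\hat Z(n)|\le2^{-j}\hat Z(n)+4^jz\quad\text{for all }n,$$
except with probability at most $2\exp(-2^jz)$. Let $\xi$ be the least $z\ge1$ for which this holds for all $j\ge0$. Summing over $j$ gives the tail bound. Given $D$, choose $j$ with $2^j\le(D/\xi)^{1/3}<2^{j+1}$. ∎

If $G$ is finite and $m$ is a finite stopping time, let $\xi_m$ be the largest of these variables for the finitely many processes $x_g^B(m+\cdot)-x_g^B(m)$. Then $\Pr(\xi_m>z\mid\mathcal F_m)\le Ce^{-z}$.

**Lemma 2.** Let $G$ be finite, $m$ a finite stopping time, $B\subseteq A$ non-empty, and $0<\alpha\le1$. The following hold for all $n\ge m$.

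(a) If $\mu_a\le\alpha$ for all $a\in B$, then
$$\overline x^B(n)\le64\,\big(\overline x^B(m)+\xi_m\big)\exp\Big(\alpha\sum_{k=m}^{n-1}\frac{\overline p^B(k)}{\overline x^B(k)}\Big).$$

(b) If $\mu_a\ge\alpha$ for all $a\in B$, then
$$\underline x^B(n)\ge\underline x^B(m)\exp\Big(\alpha\sum_{k=m}^{n-1}\frac{\underline p^B(k)}{\underline x^B(k)}-4-\frac{217\,\xi_m}{\underline x^B(m)}\Big).$$

The summands may be replaced by $1/\underline t(k)$ in (a) and by $1/\overline t(k)$ in (b).

**Proof:** Drop the superscript $B$ and write $\xi=\xi_m$.

(a) Put $z(k)=\overline x(m)+\xi+\alpha\sum_{j=m}^{k-1}\overline p(j)$. By (1) and Lemma 1, $\overline x(k)\le z(k)+3\xi^{1/3}z(k)^{2/3}$. Hence the exponent is at least
$$\int_{z(m)}^{z(n)}\frac{dz}{z+3\xi^{1/3}z^{2/3}}=\log\frac{(z(n)^{1/3}+3\xi^{1/3})^3}{(z(m)^{1/3}+3\xi^{1/3})^3}\ge\log\frac{\overline x(n)}{64\,z(m)}.$$

(b) Put $z(k)=\underline x(m)+\alpha\sum_{j=m}^{k-1}\underline p(j)$ and $\psi(z)=z-3\xi^{1/3}z^{2/3}$. For $z\ge216\xi$, the function $\psi$ is increasing and satisfies
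$$\psi(z)\ge z/2,\qquad 1/\psi(z)\le1/z+6\xi^{1/3}z^{-4/3}.$$
If $z(k)\ge216\xi$, then $\underline x(k)\ge\psi(z(k))$. To see this, apply Lemma 1 to each $x_g$, with $D$ equal to $\underline x(m)$ plus its compensator over $[m,k]$, and note that $D\ge z(k)$.

We must bound $\sum_k(z(k+1)-z(k))/\underline x(k)$. The steps of $z$ are at most $1$, so the terms with $z(k)<216\xi$ contribute at most $217\xi/\underline x(m)$. If there are no other terms, we are done, since $\underline x(n)\ge\underline x(m)$. Otherwise, let $z_0$ be the first value of $z$ that is at least $216\xi$. The other terms contribute at most
$$\frac1{\psi(z_0)}+\int_{z_0}^{z(n)}\frac{dz}{\psi(z)}\le\frac1{108}+\log\frac{z(n)}{z_0}+3\le\log\frac{\underline x(n)}{\underline x(m)}+4,$$
because $z(n)\le2\underline x(n)$ and $z_0\ge\underline x(m)$.

The last assertion follows from $p_g=x_g/t_g$. ∎

The next lemma is a network counterpart of May and Flournoy's comparison of the two weights in a single urn.

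**Lemma 3.** Let $G$ be finite. For every finite stopping time $m$ and all $n\ge1$,
$$\overline y(n)\le C\,(m+\xi_m)\exp\big(217\xi_m/\underline x(m)\big)\,n^{1/\lambda}.$$
Moreover, $\Pr(\underline t(n)<cn)\le C\exp(-n^{1/3}/2)$ for some $c>0$. In particular, almost surely $\overline y(n)=O(n^{1/\lambda})$ and $\overline q(n)=O(n^{-\beta})$.

**Proof:** For $n\le m$, use $\overline y(n)\le W+m$. For $n>m$, observe that at every stage $\underline p\ge\underline x/(\underline x+\overline y)$ and $\overline q\le\overline y/(\underline x+\overline y)$. Thus $\overline q/\overline y\le\underline p/\underline x$. With $\Theta=\sum_{k=m}^{n-1}\underline p(k)/\underline x(k)$, Lemma 2 gives
$$\overline y(n)\le64\,(W+m+\xi_m)\,e^{\nu\Theta},\qquad e^{\mu\Theta}\le\frac{W+n}{\underline x(0)}\exp\Big(4+\frac{217\xi_m}{\underline x(m)}\Big).$$
Eliminating $\Theta$ proves the first claim.

The weights of actions with mean zero never change. So the probability of choosing an action with positive mean never falls below its initial value, and the drift of $t_g$ is bounded away from zero. The second claim follows from (2). For the last, take $m=0$ and use the Borel–Cantelli lemma. ∎

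This proof uses only that $\nu\in(0,\mu)$ bounds the suboptimal means. It also allows suboptimal actions to have initial weight zero. (If all do, then $y\equiv0$.)

For stopping times $1\le T\le T'$, say that $T'$ *follows $T$ at rate $r$* if, for a constant $K$ and all $k$,
$$\Pr(T'=k+1\mid\mathcal F_k)\ge r/k-Kk^{-4/3}\quad\text{on }\{T\le k<T'\}.$$

**Lemma 4.** Suppose $T'$ follows $T$ at rate $r>0$.

(a) For all $z>0$, $\Pr(T'>z\mid\mathcal F_T)\le C(T/z)^r$.

(b) If $0<r'<r$ and $\Pr(T>z)\le Dz^{-r'}$ for all $z>0$, then $\Pr(T'>z)\le CDz^{-r'}$ for all $z>0$.

The constants depend only on $r$, $r'$, and $K$.

**Proof:** For an integer $n\ge T$, multiplying conditional probabilities bounds $\Pr(T'>n\mid\mathcal F_T)$ by $\exp\big(-\sum_{k=T}^{n-1}(r/k-Kk^{-4/3})\big)$. This gives (a). Then
$$\Pr(T'>z)\le C\,\mathbb E\min\big(1,(T/z)^r\big)=Cz^{-r}\int_0^z rv^{r-1}\Pr(T>v)\,dv,$$
which gives (b). ∎

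The last lemma collects facts of a standard kind about branching random walks (compare Müller, 2008). For finite $F\subseteq G$, define $H_F\varphi=\mathbf 1_F\cdot f(P\varphi)$. Let $h_F(g)$ be the probability that the walk started at $g$ has an infinite line of descent lying entirely in $F$.

**Lemma 5.** As $i\to\infty$, $H_F^i1$ decreases to $h_F$, and $h_F=H_Fh_F$. As $F\uparrow G$, $h_F$ increases to $\ell$, and $\ell=f(P\ell)$.

**Proof:** If each child of a particle independently has some property with probability $s$, then at least one has it with probability $f(s)$. So $H_F^i1(g)$ is the probability that some line has its first $i$ members in $F$. König's lemma gives the first claim.

Let $\Gamma$ be the event that some infinite line stays in a finite set. Then $h_F(g)$ increases to $h(g)=\Pr_g(\Gamma)$. On $\Gamma$ some vertex is visited infinitely often, and each visit gives a fixed positive chance of a later visit to $g$. By Lévy's zero–one law, $h\le\ell$. If $\lambda\rho\le1$, then $\ell=0$, and so $h=\ell$.

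If $\lambda\rho>1$, choose $k$ with $\lambda^kP^k(g,g)>1$. The lines that are at $g$ at times $0,k,2k,\dots$ form a supercritical Galton–Watson process and stay within distance $k$ of $g$. So $h(g)>0$. Whenever $g$ is occupied, the conditional probability of $\Gamma$ is at least $h(g)$, and Lévy's law gives $\ell\le h$.

Finally, let $F\uparrow G$ in $h_F=H_Fh_F$. ∎

## 7 Appendix - Proofs of Major Lemmas

Say that a learner *succeeds* if she plays an optimal action and obtains a positive outcome. Given $\mathcal F_k$, the learners succeed at stage $k+1$ independently, with probabilities
$$\pi_g(k)=\frac{1}{t_g(k)}\sum_{a\in A_1}\theta_a\,x_g^{\{a\}}(k).$$
A success by $g$ raises $x_{g'}$ by at least $u_0/d_{g'}$ for every $g'\in N(g)$. Put $\theta=\min_{a\in A_1}\theta_a$ and $\kappa_g=\nu^{-1}\sum_{a\in A_1}\theta_ax_g^{\{a\}}(0)$.

In a finite network, $\kappa=\sum_g\kappa_g$. There we let $\tau_j$ be the $j$th stage at which someone succeeds, with $\tau_0=0$.

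**Proposition 1.** Let $G$ be finite and $L>0$. Let $\sigma$ be the first $n\ge1$ with $\underline x(n)\ge L$. Then $\Pr(\sigma>n)\le Cn^{-\kappa}$.

**Proof:** We may enlarge $L$ so that $\theta L>\kappa$. Fix an integer $J\ge L|G|^2/u_0$. We first bound $\tau_J$.

Call $k\ge1$ *regular* if $M'_g(k)\le k^{2/3}$ for all $g$. If $k$ is regular and $k<\tau_J$, then (4) gives $t_g(k)\le W+J+\nu k+k^{2/3}$. The chance that someone succeeds at stage $k+1$ is then at least
$$1-\exp\Big(-\sum_g\pi_g(k)\Big)\ge\kappa/k-Ck^{-4/3}.$$
If also $k\ge\tau_1$, we may replace $\kappa$ here by $\kappa'=\kappa+\theta u_0/(\nu|G|)$.

For $i\ge1$, let $I_i$ be the first irregular time that is at least $i$, and put $T_j=\min(\max(\tau_j,i),I_i)$. Then $T_0=i$, $T_1$ follows $T_0$ at rate $\kappa$, and $T_{j+1}$ follows $T_j$ at rate $\kappa'>\kappa$ for $1\le j<J$. Lemma 4, applied conditionally on $\mathcal F_i$, gives
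$$\Pr(T_J>n\mid\mathcal F_i)\le C(i/n)^\kappa.$$
On $\{\tau_J>n\}$, let $i-1$ be the last irregular time up to $n$, with $i=1$ if there is none. For this $i$ we have $T_J>n$. Therefore, by (2),
$$\Pr(\tau_J>n)\le Cn^{-\kappa}\Big(1+\sum_{i\ge2}i^\kappa\Pr(i-1\text{ is irregular})\Big)\le Cn^{-\kappa}.$$

By stage $\tau_J$, some learner $g$ has succeeded at least $J/|G|$ times, so $x_g\ge L$. From then on $\pi_g(k)\ge\theta L/(W+k)$, so her successes follow one another at rate $\theta L>\kappa$. After $\lceil L|G|/u_0\rceil$ more of them, all her neighbors have $x_{g'}\ge L$. Repeat this along a spanning tree. A bounded number of applications of Lemma 4(b) finishes the proof. ∎

**Proposition 2.** Let $G$ be infinite, with all $d_g\le\Delta$ and all weights in $[w_-,w_+]$. For all $L,r>0$, we have $\sup_g\Pr(x_g(n)<L)\le Cn^{-r}$.

**Proof:** We may assume $\theta L>r$. Fix an integer $N$ with $N\theta w_-/\Delta>r$, and choose a connected set $F$ of $N$ learners containing $g$. Every $g'\in F$ has $\pi_{g'}(k)\ge\theta w_-/(\Delta(W+k))$. So, starting from time $1$, the stages with a success in $F$ follow one another at a rate greater than $r$.

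After $\lceil NL\Delta/u_0\rceil$ such stages, some member of $F$ has $x_{g'}\ge L$. This spreads through $F$ as in Proposition 1, with $\Delta$ in place of $|G|$. Apply Lemma 4(b) with exponent $r$ at each step. No constant depends on $g$. ∎

**Proposition 3.** Let $G$ be finite. There are $c>0$ and $m_0$ such that, for integers with $m_0\le m\le n^\beta$,
$$\Pr\big(\tau_1=m\ \text{ and }\ \underline q(n)\ge c\,m\,n^{-\beta}\big)\ge c\,m^{-\kappa-1}.$$

**Proof:** Choose $\nu'\in(0,\nu)$ that bounds the means in $A_3$, and choose $\gamma$ with $\max(2/3,\nu'/\nu)<\gamma<1$.

*Before the first success.* Suppose nobody has succeeded yet, and condition on nobody succeeding at the next stage. The learners still act independently. Learner $g$ plays a suboptimal action $a$, with its usual outcome law, with probability $x_g^{\{a\}}/(t_g-\nu\kappa_g)$. She plays an optimal action $a$, with outcome $0$, with probability $(1-\theta_a)x_g^{\{a\}}(0)/(t_g-\nu\kappa_g)$.

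These are the transition probabilities of another RL network, in which each $a\in A_1$ always pays $0$ and has initial weights $(1-\theta_a)w_{g,a}$. Call its law $Q$. We continue to compute $t_g$ from the original initial weights. For $E\in\mathcal F_{m-1}$,
$$\Pr(E,\tau_1=m)=\mathbb E_Q\bigg[\mathbf 1_E\prod_{k=0}^{m-2}\prod_g\Big(1-\frac{\nu\kappa_g}{t_g(k)}\Big)\cdot\Big(1-\prod_g\Big(1-\frac{\nu\kappa_g}{t_g(m-1)}\Big)\Big)\bigg].\tag{6}$$

Under $Q$, the best actions are those in $A_2$. Apply Lemma 3 with $(\nu,\nu')$ in place of $(\mu,\nu)$. It shows that, $Q$-almost surely, the weight outside $A_2$ is $O(k^\gamma)$ and the chance of playing outside $A_2$ is $O(k^{\gamma-1})$. By (1) and (2), $t_g(k)=\nu k+O(k^\gamma)$. So there is a constant $K$ such that, with $Q$-probability at least $1/2$,
$$|t_g(k)-\nu k|\le Kk^\gamma\quad\text{and}\quad x_g^{A_3}(k)\le Kk^\gamma\tag{7}$$
for all $g$ and all $k\ge1$.

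Let $E$ be the event that (7) holds for all $g$ and $1\le k<m$. On $E$ we have $\sum_g\nu\kappa_g/t_g(k)=\kappa/k+O(k^{\gamma-2})$. Also, each factor $1-\nu\kappa_g/t_g(k)$ is at least its value at $k=0$, which is positive. Thus (6) gives
$$\Pr(E,\tau_1=m)\ge c\,m^{-\kappa-1}.$$

*After the first success.* Choose a constant $z_0$ with $\Pr(\xi_m\le z_0\mid\mathcal F_m)\ge1/2$. We work on $E\cap\{\tau_1=m\}\cap\{\xi_m\le z_0\}$, which has probability at least $cm^{-\kappa-1}$. The rest of the argument is deterministic.

On this event, (7) holds at $k=m$ with $K+1$ in place of $K$, and $\overline x(m)\le W+1$. Hence $\underline x^{A_2}(m)\ge\nu m/2$ if $m_0$ is large. By Lemma 1, $|M_g^B(k)-M_g^B(m)|\le Ck^{2/3}$ for all $g$, $B$, and $k\ge m$.

We claim that, if $m_0$ is large,
$$\underline t(k)\ge\nu k-Ck^\gamma\ge\nu'k/\gamma\quad\text{for all }k\ge m.\tag{8}$$
Suppose that $\underline t(j)\ge\nu'j/\gamma$ for $m\le j<k$. For these $j$, Lemma 2(a) gives $\overline x^{A_3}(j)\le Cm^\gamma(j/m)^\gamma=Cj^\gamma$. (This is trivial if $A_3$ is empty.) So $\overline p^{A_3}(j)\le Cj^{\gamma-1}$, and the drift of $t_g$ at time $j$ is at least $\nu-Cj^{\gamma-1}$. Summing gives the first inequality in (8), with $C$ independent of $m$ and $k$. The second holds for large $m_0$ because $\nu'/\gamma<\nu$. This proves (8) by induction.

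By (8), $1/\underline t(k)\le1/(\nu k)+Ck^{\gamma-2}$, so Lemma 2(a) gives $\overline x(k)\le C(k/m)^\lambda$. The drift of $y_g$ is at most $\nu$, and that of $t_g$ is at most $\mu$. Hence
$$\overline t(k)\le\min\big(\nu k+C(k/m)^\lambda,\ \mu k\big)+Ck^\gamma.$$
Put $m'=\lceil m^{1/\beta}\rceil\le n$. Use the first bound for $k<m'$ and the second for $k\ge m'$. Since $(\lambda-1)/\beta=\lambda$, we have $\sum_{k<m'}k^{\lambda-2}m^{-\lambda}\le C$. Therefore
$$\nu\sum_{k=m}^{n-1}\frac1{\overline t(k)}\ge\log\frac{m'}m+\frac1\lambda\log\frac n{m'}-C.$$
Lemma 2(b) now gives $\underline x^{A_2}(n)\ge c\,m'(n/m')^{1/\lambda}\ge c\,m\,n^{1/\lambda}$. Dividing by $\overline t(n)\le W+n$ completes the proof. ∎

## 8 Appendix - Proofs of Theorems

**Proof of Theorem 1:** (a) The upper bound is in Lemma 3. By (1) and (2), almost surely $\overline t(k)\le\mu k+O(k^{2/3})$. Lemma 2(b), with $m=0$ and $B=A_2$, then shows that $\underline x^{A_2}(n)/n^{1/\lambda}$ is almost surely bounded away from zero. Divide by $W+n$.

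(b) Take $L=434$ in Proposition 1. Then $217\xi_\sigma/\underline x(\sigma)\le\xi_\sigma/2$, so Lemma 3 and the exponential tail of $\xi_\sigma$ give
$$\mathbb E[\overline y(n)\mid\mathcal F_\sigma]\le C\sigma n^{1/\lambda}.$$
Unless $\underline t(n)<cn$, we have $q_g(n)\le\min(1,\overline y(n)/(cn))$. By the conditional Jensen inequality and Proposition 1,
$$e_g(n)\le C\,\mathbb E\min(1,\sigma n^{-\beta})+Ce^{-n^{1/3}/2}\le Cn^{-\beta}\sum_{1\le m\le n^\beta}m^{-\kappa}.$$
The events in Proposition 3 are disjoint for different $m$, so
$$e_g(n)\ge c\,n^{-\beta}\sum_{m_0\le m\le n^\beta}m^{-\kappa}.$$
Both sums have order $n^{\beta(1-\kappa)}$, $\log n$, or $1$, according as $\kappa<1$, $\kappa=1$, or $\kappa>1$. ∎

**Proof of Corollary 1:** Adding an edge strictly decreases $\kappa$. Since $d_g\le|G|$, we have $\mathrm{CW}(G)\ge1$, with equality only for complete networks. Apply Theorem 1(b). ∎

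**Proof of Theorem 2(a):** Here constants depend only on the problem and on $w_\pm$. Suprema range over all networks, admissible weights, and learners. The plan is to show that $s_g(n)$ is unlikely to be near $0$, and then that it drifts toward $1$.

The first-stage choices are independent, and each is optimal with probability bounded away from zero. By Hoeffding's inequality, $x_g(1)\ge c$ except with probability at most $e^{-cd_g}$. Also, $x_g(1)\ge w_-/d_g$ always. So all negative moments of $x_g(1)$ are uniformly bounded. For $n\ge2$,
$$S_g(n)\ge(Px(1))_g\sum_{k=1}^{n-1}\frac1{W+k},$$
and Jensen's inequality gives $\mathbb E\,S_g(n)^{-r}\le C_r(\log n)^{-r}$ for every $r>0$.

Fix $g$ and $n\ge2$, and suppress them. Put $R=\max(1,\nu S/x)$ and $D=W+|M'|$. Since $x\ge\nu S/R$, (4) gives
$$p\ge\frac{\nu S/R}{\nu S/R+y}\ge\frac{s}{R\,(1+D/(\nu n))}.\tag{9}$$
Let $\xi$ be the variable of Lemma 1 for $x_g-x_g(0)$. If $R>1$, then $(\mu-\nu)S<|M|\le3\xi^{1/3}\max(S,\xi)^{2/3}$. Thus, for a constant $C_1$,
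$$R>1\quad\Longrightarrow\quad S\le C_1\xi.\tag{10}$$
It follows that
$$\log R\le\mathbf 1\{S\le C_1\xi\}\,\frac{S}{x_g(1)}\le\frac{(C_1\xi)^3}{S^2\,x_g(1)}.$$
By Hölder's inequality, $\mathbb E\log R\le C/\log^2n$. Since $\mathbb ED\le W+\sqrt n$, (9) yields
$$\mathbb E\log(1/p)\le\mathbb E\log(1/s)+C/\log^2n.$$

Let $\Phi(n)=\sup\mathbb E\log(1/s_g(n))$, which is finite at $n=2$. By (3) and convexity, $\Phi(n+1)\le\Phi(n)+C/(n\log^2n)$. So $\Phi$ is bounded by a constant $C_2$, and $\Pr(s<\delta)\le C_2/\log(1/\delta)$ for $0<\delta<1$.

By (4) and (5), $\mathbb Ep\ge\mathbb Ef(s)-Cn^{-1/2}$. Moreover,
$$f(s)-s\ge\beta s(1-s)\ge\beta\delta\,\big(1-s-\mathbf 1\{s<\delta\}\big).$$
With $U(n)=\sup\mathbb E(1-s_g(n))$, we obtain
$$\sup e_g(n)\le(1-\beta\delta)\,U(n)+\frac{\beta\delta\,C_2}{\log(1/\delta)}+Cn^{-1/2}.\tag{11}$$
By (3), $(n+1)U(n+1)\le nU(n)+\sup e_g(n)$. Substituting (11) gives $\limsup U(n)\le C_2/\log(1/\delta)$. By (11) again, the same bound holds for $\limsup_n\sup e_g(n)$. Let $\delta\to0$. ∎

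**Proof of Theorem 2(b):** Keep the notation above. Now $d_g\le\Delta$, and suprema range over the learners of $G$.

If $x_g(\lceil\sqrt n\rceil)\ge L$ and $n$ is large, then $S_g(n)\ge(L/(3\Delta))\log n$. Also, $\xi\le r\log n$ except with probability $O(n^{-r})$. Taking $L>3\Delta C_1r$, we see from (10) and Proposition 2 that $\Pr(R>1)=O(n^{-r})$ for every $r$.

Since $p\ge c/n$ always, (9) and (2) now give, for every $r>0$,
$$\mathbb E\,p^{-r}\le(1+Cn^{-1/3})\,\mathbb E\,s^{-r}+C/n.$$
By (3) and convexity, $\sup_{g,n}\mathbb E\,s_g(n)^{-r}<\infty$.

Let $\Psi(n)=\sup\mathbb E[(1-s_g(n))/s_g(n)]$. Except with probability $O(n^{-2})$, we have $S\ge n^{5/6}$ and $|M|\le n^{2/3}$. In that case, for large $n$, (4) gives
$$\frac{1-p}p=\frac yx\le(1+Cn^{-1/6})\Big(\frac1\lambda\cdot\frac{1-s}s+\frac D{\mu S}\Big).$$
In any case $y/x\le Cn$.

The conditional variance of an increment of $y_g$ is at most its drift, so $\mathbb E(M')^2\le\mathbb E(n-S)\le n\Psi(n)$. Fix $0<\varepsilon<\min(1/6,1/\lambda)$. By the Cauchy–Schwarz inequality,
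$$\mathbb E[D/S]\le C\big(1+\sqrt{n\Psi(n)}\big)/n\le C\big(n^{-\varepsilon}\Psi(n)+n^{\varepsilon-1}\big).$$
Hence
$$e_g(n)\le\mathbb E\,\frac{1-p}p\le\Big(\frac1\lambda+Cn^{-\varepsilon}\Big)\Psi(n)+Cn^{\varepsilon-1}.\tag{12}$$
By (3) and the convexity of $(1-s)/s$,
$$\Psi(n+1)\le\Big(1-\frac\beta{n+1}+Cn^{-1-\varepsilon}\Big)\Psi(n)+Cn^{\varepsilon-2}.$$
As $\beta+\varepsilon<1$, the sequence $n^\beta\Psi(n)$ is bounded. So (12) gives $e_g(n)\le Cn^{-\beta}$.

For the lower bound, let $Y(n)=\inf_g\mathbb E\,x_g^{A_2}(n)\ge w_-/\Delta$. By (1) and (2),
$$\mathbb E\,p_g^{A_2}(n)\ge\frac{Y(n)-2(W+n)e^{-n^{1/3}/2}}{W+\mu n+n^{2/3}}.$$
By (1) again, $Y(n+1)\ge\big(1+1/(\lambda n)-Cn^{-4/3}\big)Y(n)$. Thus $Y(n)\ge cn^{1/\lambda}$, and $e_g(n)\ge Y(n)/(W+n)\ge cn^{-\beta}$. ∎

**Proof of Theorem 3(a):** Since $p_g(k)\ge x_g(0)/(t_g(0)+k)$, we have $S_g(n)\to\infty$. By Lemma 1 and (4), almost surely $x_g(n)=(1+o(1))\mu S_g(n)$ and $y_g(n)\le\nu(n-S_g(n))+o(n)$. So almost surely, for every $g$,
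$$p_g(n)\ge(1-o(1))\,f(s_g(n)).\tag{13}$$
Fix a history on which this holds.

Let $F$ be finite, and put $h=h_F$ and $v=Ph$. Suppose that $F'=\{g:h(g)>0\}$ is non-empty. On $F'$ we have $v>0$ and $h=f(v)$. Fix $0<b<1$. Since $F'$ is finite, there is $\eta>0$ such that, for $g\in F'$ and $0<z\le b$,
$$\frac{f(zv_g)}{z\,f(v_g)}=\frac{1+(\lambda-1)v_g}{1+(\lambda-1)zv_g}\ge1+2\eta.$$

Put $z(n)=\min\big(b,\min_{g\in F'}s_g(n)/v_g\big)>0$. By (13), for all large $n$,
$$p_g(n)\ge(1+\eta)\,z(n)\,h(g).$$
This holds on $F'$, and trivially elsewhere. Applying $P$ and using (3), we get
$$z(n+1)\ge\min\Big(b,\ \Big(1+\frac\eta{n+1}\Big)z(n)\Big).$$
So $z(n)=b$ eventually, and $\liminf_np_g(n)\ge b\,h_F(g)$. Let $b\uparrow1$ and $F\uparrow G$, and apply Lemma 5. ∎

**Proof of Theorem 3(b):** Fix $a^*\in A_2$ and let $B=A\setminus\{a^*\}$. Give each learner $g$ weight $1$ on every action in $B$ and a weight $b_g\ge1$, to be chosen, on $a^*$.

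If $|M_g^B(n)|$ and $|M_g^{\{a^*\}}(n)|$ are at most $n^{2/3}$, then (1) gives
$$x_g^B(n)\le\mu S_g^B(n)+|A|+n^{2/3},\qquad x_g^{\{a^*\}}(n)\ge\nu\,(n-S_g^B(n))-n^{2/3}.$$
In that case (5) shows that, whatever the $b_g$,
$$p_g^B(n)\le f(s_g^B(n))+\frac{|A|+n^{2/3}}{\nu n}.\tag{14}$$

We make the following choices, in order.

1. Take finite sets $F_j\uparrow G$. By Lemma 5, choose $i_j\ge1$ with $H_{F_j}^{i_j}1\le\ell+1/j$.
2. Choose $\delta_j$, the reciprocal of an integer, with $(3\lambda)^{i_j}\delta_j\le1/j$.
3. Choose an integer $m_j$ so large that, except with probability $2^{-j}$, we have $p_g^B(n)\le f(s_g^B(n))+\delta_j$ for all $g\in F_j$ and $n\ge m_j$. By (2) and (14), this choice need not depend on the $b_g$. Arrange also that $n_j=m_j\delta_j^{-i_j}$ is strictly increasing.
4. Choose $b_g\ge(|A|+d_gn_{j+1})/\delta_j$ for each of the finitely many $j$ with $g\notin F_j$.

Since $p_g^B(n)\le(|A|+d_gn)/b_g$, the last choice ensures that $p_g^B(n)\le\delta_j$ whenever $g\notin F_j$ and $n\le n_{j+1}$.

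By the Borel–Cantelli lemma, almost surely the bound in step 3 holds for all large $j$. For such $j$, we claim that for every $i\ge0$,
$$p^B(n)\le H_{F_j}^i1+(3\lambda)^i\delta_j\quad\text{whenever }m_j\delta_j^{-i}\le n\le n_{j+1}.$$
This is trivial for $i=0$. Suppose it holds for $i$, and let $m_j\delta_j^{-i-1}\le n\le n_{j+1}$. The times before $m_j\delta_j^{-i}$ make up at most a fraction $\delta_j$ of those before $n$. So
$$s^B(n)\le PH_{F_j}^i1+\big((3\lambda)^i+1\big)\delta_j.$$
On $F_j$, the claim for $i+1$ follows from step 3, because $f$ is increasing and $\lambda$-Lipschitz. Off $F_j$, it follows from step 4.

Taking $i=i_j$ gives $p^B(n)\le\ell+2/j$ for $n_j\le n\le n_{j+1}$. As $A_1\subseteq B$, it follows that $\limsup_np_g(n)\le\ell(g)$. Part (a) supplies the matching lower bound. ∎

**Proof of Corollary 2:** Part 1 follows from Theorem 3 and the criterion for $\ell\equiv0$ quoted in section 3.

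For part 2, transitivity makes $\ell$ constant. Then $\ell=f(\ell)$, so $\ell$ is $0$ or $1$, and the same criterion decides which. The ratio $\nu/\mu$ can be any number in $(0,1)$, so safety for every problem means $\rho=1$.

For part 3, fix $g_0$, and let $V_n=e^{o(n)}$ be the size of the ball of radius $n$ around it. By reversibility, $P^n(g,g_0)\ge P^n(g_0,g)/V_{n+1}$. The Cauchy–Schwarz inequality then gives $P^{2n}(g_0,g_0)\ge1/(V_nV_{n+1})$. So $\rho=1$ and $\ell(g_0)>0$.

Let $X_n$ be the $P$-walk started at $g_0$. The probability that $P^n(g_0,X_n)<1/(n^2V_n)$ is at most $n^{-2}$. Since $\ell=f(P\ell)\ge P\ell$, the sequence $\ell(X_n)$ is a convergent supermartingale, and almost surely
$$\ell(X_n)\ge P^n(X_n,g_0)\,\ell(g_0)\ge e^{-o(n)}.$$
On the other hand, $\ell=f(P\ell)$ can be rewritten as $P\ell=\ell/(\lambda-(\lambda-1)\ell)$. Hence
$$\ell(X_n)\prod_{k<n}\big(\lambda-(\lambda-1)\ell(X_k)\big)$$
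is a non-negative martingale, and so is almost surely bounded. If $\lim\ell(X_n)<1$, the product grows exponentially, which contradicts the lower bound on $\ell(X_n)$. Thus $\ell(X_n)\to1$ almost surely, and the supermartingale property gives $\ell(g_0)=1$.

For part 4, take a regular tree with $\lambda\rho\le1$ and fix a vertex $g_0$. From some $g\ne g_0$, the branching random walk avoids $g_0$ forever with positive probability. Otherwise it would visit $g_0$ infinitely often, since its population never dies out.

Now attach an infinite path at $g_0$. The process is unchanged until it reaches $g_0$, and infinitely many visits to $g$ almost surely lead to a visit to $g_0$. So $\ell(g)<1$ in the new network. By $\ell=f(P\ell)$ and connectedness, $\ell<1$ everywhere. The new network is amenable, so $\ell>0$ everywhere. Apply Theorem 3(b). ∎
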